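# An Architecture-Free Collapse Law for RLVR under Sampler Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), runs whose learner ignores the sampler's top-$k$, top-$p$, or temperature can end with exploded entropy and no accuracy. The known sign law describes one small step of a table of logits. We prove that the collapse itself occurs, for every bounded network with a linear output head, however the layers below the head are trained. The head may use any low-regret optimizer. Under top-$k$, top-$p$, or a temperature below one, a constant negative advantage drives average entropy to its maximum on every task. With real rewards and a group-mean baseline, the same samplers drive accuracy to the guessing level on a class of search tasks, even when the initial network solves them almost always. Token-level importance ratios and fixed advantage shifts do not prevent this. Under a temperature above one or independent logit noise, training on successes limits accuracy on every task to a power of chance accuracy. For temperature, long-run accuracy is at most $e^{-K}$, where $K$ is the total learner–sampler divergence along a successful response, and this exponent is sharp.

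## 1 Introduction

RLVR can destroy a model that it was meant to improve. Wang, Steeves, and Liu (2026) train a 2B model with truncated sampling and count over-length responses as failures. Within 50 steps its entropy explodes and its held-out accuracy goes from 45.8% to zero. Collapse has also been observed with cooled or noisy samplers (Pan, 2026; Marek & Ryabinin, 2026).

The available explanation is local. When the sampler differs from the learner, a nonzero mean advantage moves the policy toward or away from the sampler (Le Roux, 2016; Marek & Ryabinin, 2026). Wang et al. determine the sign of the resulting entropy change, to first order and with separate logits at each prefix. They also solve its feedback in a two-level model.

This leaves open where training ends. A network shares parameters across prefixes, its features move, and its rollouts change as it learns. The reward also opposes the drift. One might therefore expect a sufficiently expressive network to confine the drift to tokens that do not matter.

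We show that on some tasks no network can do so. The component of the update along the output head has a formula that does not involve the architecture. Mismatch gives this component a bias that is linear in the response length, whereas the on-policy signal grows at most as its square root. A low-regret optimizer cannot leave such a bias pointing toward the zero head indefinitely. The bias must disappear, and we identify settings in which it can disappear only together with the accuracy.

The paper makes three contributions.

- A global sign law for arbitrary networks, with a bound on how much drift any reward can offset (Section 3.2).
- The main result: collapse of group-based RLVR to the guessing level in every architecture, with no hypothesis on the net advantage along the run (Section 3.3). Section 3.5 treats advantage-side corrections.
- An accuracy ceiling for flatter samplers that holds on every task (Section 3.4).

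## 2 Setup

**Networks.** The vocabulary has $V\ge2$ tokens. At a prefix $s$, the policy is $\pi=\mathrm{softmax}(z)$ with entropy $H$, where
$$z(s)=\Phi(s)\,w .$$
We call $w\in\mathbb R^d$ the *head* and $\Phi$ the *body*. In a transformer, $w$ can be the gain of the final RMSNorm or an untied unembedding matrix.

The body is bounded, and we scale it so that any two rows of $\Phi(s)$ are within distance one. The logit range $\Lambda=\max_vz_v-\min_vz_v$ is then at most $\|w\|$, and $\|\nabla_w\log\pi\|\le1$. Nothing else is assumed. Between steps the body may change by any rule, including one designed to prevent collapse.

**Updates.** Each step draws a prompt and $G\ge2$ independent responses, with tokens drawn from a sampler $\mu=\mu(z)$. Response $i$ has length $L_i\le L$, reward $r_i\in\{0,1\}$, and advantage $A_i\in[-1,1]$. The head receives
$$g=\sum_i\omega_iA_i\sum_{t=1}^{L_i}\nabla_w\log\pi(y_{i,t}\mid s_{i,t}).$$
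*Prompt-mean* aggregation uses $\omega_i=1/\sum_jL_j$, and *constant* aggregation uses $\omega_i=1/(GL)$. Both give $\|g\|\le1$. The *group-mean rule* is $A_i=r_i-\bar r$, with zero reward for responses that reach the limit unsolved. With prompt-mean aggregation, this is the FAIL rule of Wang et al.

**Optimizers.** Index steps by $\tau$. We write $\mathrm{Reg}_n\ge0$ for any bound on the average regret against the zero head:
$$-\frac1n\sum_{\tau=1}^n\mathbb E\langle w_\tau,g_\tau\rangle\le\mathrm{Reg}_n. \tag{1}$$

**Lemma 1.** *SGD with step $\eta$, projected onto $\|w\|\le R$, has $\mathrm{Reg}_n=R^2/(2\eta n)+\eta/2$. Adam without bias correction, with parameters $(\eta,\beta_1,\beta_2,\epsilon_0)$ and clipped to the cube inscribed in that ball, has*
$$\mathrm{Reg}_n=\frac{R^2(1-\beta_2)}{2\eta}+\frac{\eta}{\epsilon_0(1-\beta_1)}+O(1/n).$$

**Accuracy and entropy.** Given the past, let $J_\tau$ be the success probability of a rollout at step $\tau$. Let
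$$D_\tau=\frac1L\,\mathbb E\Big[\sum_t(\log V-H_t)\Bigm|\text{past}\Big]$$
be its *entropy deficit*. The deficit vanishes exactly when $\pi$ is uniform at all visited prefixes. We write $\bar J_n$ and $\bar D_n$ for the expectations of these quantities, averaged over the first $n$ steps.

## 3 A Collapse Law for Mismatch Drift

All proofs are in Appendix A.

### 3.1 The head update at one position

Because the logits are linear in the head, a sampled token $y$ satisfies
$$\langle w,\nabla_w\log\pi_y\rangle=z_y-\mathbb E_\pi z=\log\pi_y+H=:\xi .$$
In particular, $\xi\le\log V$. We call its mean under the sampler the *logit gap*:
$$\gamma=\mathbb E_\mu\xi=\mathbb E_\mu z-\mathbb E_\pi z.$$
Let $X$ and $\Gamma$ be the sums of $\xi$ and $\gamma$ along a response. Then $X-\Gamma$ is a sum of martingale differences, and
$$\langle w,g\rangle=\sum_i\omega_iA_iX_i. \tag{2}$$
This identity is exact, and the body does not appear in it.

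**Definition 1.** Let $0<\kappa\le1$. A sampler is *$\kappa$-sharp on range $R$* if $\gamma\ge\kappa\Lambda^2$ whenever $\Lambda\le R$. It is *$\kappa$-flat on range $R$* if $\gamma\le-\kappa\Lambda^2$ there.

The *$(T,k,p)$ sampler* applies a temperature $0<T\le1$, then top-$k$, then top-$p$. We always assume that it is mismatched, meaning that $T<1$, or $k<V$, or $p\le1-1/V$. The *noisy sampler* adds fresh i.i.d. non-constant noise to the logits before each draw.

**Lemma 2.** *For every $R$, the $(T,k,p)$ sampler is $\kappa$-sharp on range $R$, and temperatures above one and noisy samplers are $\kappa$-flat on range $R$. The constant $\kappa$ depends only on the sampler, $V$, and $R$.*

### 3.2 Entropy explosion

We begin with a constant advantage, the setting of the local sign law. Neither long responses nor a constraint on the head is needed.

**Theorem 1 (Global sign law).** *Use constant aggregation and fix $\nu\in(0,1]$. Let $A_i\equiv-\nu$ with a sharp sampler from Lemma 2, or $A_i\equiv+\nu$ with a flat one. Train the head by unconstrained SGD with $\sum\eta_\tau=\infty$ and $\sum\eta_\tau^2<\infty$. For every network and task, almost surely,*
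$$\sup_\tau\|w_\tau\|<\infty\qquad\text{and}\qquad\sum_\tau\eta_\tau D_\tau<\infty .$$
*Hence the step-size-weighted average of the entropy deficit tends to zero.*

Rewards can oppose this drift only through the martingale $X-\Gamma$, which is small on long responses.

**Proposition 1 (Balance).** *Use constant aggregation and the $(T,k,p)$ sampler, and put $\sigma=2+\log V$. Let the advantages be arbitrary functions of the batch and the past. Then*
$$-\frac1n\sum_{\tau\le n}\mathbb E\sum_i\omega_iA_i\Gamma_i\le\frac{\sigma}{\sqrt L}+\mathrm{Reg}_n .$$
*Suppose also that $\|w_\tau\|\le R$ and that the gap-weighted net advantage $\sum_\tau\mathbb E\sum_i\omega_iA_i\Gamma_i\big/\sum_\tau\mathbb E\sum_i\omega_i\Gamma_i$ is at most $-\nu<0$. Then*
$$\bar D_n\le\frac{\sigma/\sqrt L+\mathrm{Reg}_n}{8\kappa\nu}.$$

The gap-weighted net advantage is the token-weighted one plus a normalized covariance between advantages and gaps. It is the analogue, for the logit gap, of the two-term drift of Wang et al.

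### 3.3 From entropy to accuracy: group-based RLVR

Proposition 1 leaves a network two escapes. It might make the net advantage nonnegative, or it might raise entropy only where accuracy is unaffected. Both are closed on tasks where a sound attempt can fail and the model then tries again with a larger budget.

**Definition 2.** A *search task* has probabilities $0<q\le q_0/2$ and $q_0<1$, and lengths $m_0\le m_1\le\dots\le m_M$.

- A response opens with a *guess* of $m_0$ tokens, accepted with probability $q_0$ whatever its content.
- Up to $M$ *attempts* follow, and attempt $j$ has $m_j$ tokens. It is *valid* if it lies in a nonempty set $C_j$, which may depend on the prompt and all earlier text.
- A valid attempt is accepted with probability $q$, by a fresh coin. An invalid attempt is rejected.
- The first acceptance ends the response with reward one. Otherwise the reward is zero.

Write $\ell_j=m_0+\dots+m_j$, so that $L=\ell_M$. Guessing alone gives accuracy $q_0$. Always making valid attempts gives $1-(1-q_0)(1-q)^M$, which can be arbitrarily close to one. On these tasks we omit the guess tokens from $D_\tau$.

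**Theorem 2 (Collapse in every architecture).** *Let the $(T,k,p)$ sampler be $\kappa$-sharp on range $R$. Fix $h\in(0,1]$ and put $c=\kappa T^2h^2/32$. Consider a search task in which valid attempts are rare and budgets grow:*
$$|C_j|\le(pk\,e^{-h})^{m_j},\qquad c\,m_j\ge\ell_{j-1}\log V\qquad(1\le j\le M). \tag{3}$$
*Train any network with the group-mean rule, under either aggregation.*

*(a) If $\|w_\tau\|\le R$ at all steps, then*
$$\frac{c\,m_1}{L}\,(\bar J_n-q_0)+\frac{\kappa q_0}{4}\,\bar D_n\le\frac{GM}{8\kappa L}+\mathrm{Reg}_n. \tag{4}$$

*(b) Let $\varepsilon>0$ satisfy $a:=\big(c\,m_1\varepsilon-GM/(8\kappa)\big)/L>0$. If the head follows unconstrained SGD with step $\eta\le a$, then*
$$\Pr\big(J_\tau>q_0+\varepsilon\text{ for all }\tau\le n\big)\le\frac{\|w_1\|^2}{R^2}+\frac{\|w_1\|^2}{\eta an}.$$

*Proof idea.* Lucky guesses keep the mean reward at least $q_0$, while a valid attempt succeeds with probability only $q$. Apart from credit for later successes, even a perfect attempt therefore has negative expected advantage. Valid attempts are rare, so producing one requires non-uniform logits and a gap proportional to its length. The growth of the budgets makes this inward push exceed the credit passed back to earlier attempts. The head is thus pushed toward zero for as long as the network makes valid attempts. ∎

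Both terms on the left of (4) are nonnegative, so accuracy falls and entropy explodes together. The initial network can be nearly perfect.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, the group size, and a $(T,k,p)$ sampler with $pk>1$. For every large enough $R$ there are a number $\eta_0>0$ and search tasks indexed by a length scale $m$ such that, for all large $m$:*

1. *A one-parameter network with $|w|\le R$ has accuracy at least $1-\varepsilon$.*
2. *Every network trained by the group-mean rule with $\|w_\tau\|\le R$ and $\mathrm{Reg}_n\le\eta_0$ has $\bar J_n\le\varepsilon$ and $\bar D_n\le\varepsilon$.*
3. *Under exact sampling, the expected update of the network in (1) never points toward lower accuracy. Over any fixed number of projected SGD steps, its accuracy stays at least $1-\varepsilon$ with probability tending to one as $m\to\infty$.*

Since $\eta_0$ does not depend on $m$, neither does the number of steps to collapse. The mismatch may be as small as $T=0.999$.

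**Deterministic verifiers.** The acceptance coins can instead be drawn once for each possible transcript, which gives a deterministic verifier. Suppose that $p=1$, $k\ge2$, and training sees the verifier only through rollouts. For the optimizers of Lemma 1, the bound on $\bar J_n$ from (4) then holds on average over this draw, with an additive error of $(nG)^2(1+e^{-R/T})^{-m_0}$.

### 3.4 Flatter samplers

For flat samplers the dangerous advantages are the positive ones. The rule $A_i=r_i$ has no others. It is REINFORCE without a baseline, or equivalently online rejection-sampling fine-tuning. For this rule no assumption on the task is needed.

**Theorem 3 (Accuracy ceiling).** *Train any network on any task with $A_i=r_i$ and constant aggregation.*

*(a) Use a flat sampler from Lemma 2 and suppose that $\|w_\tau\|\le R$. Let $J_{\rm unif}$ be the accuracy of uniformly random tokens. Then*
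$$\bar J_n\le J_{\rm unif}^{\kappa^2/2}+2\kappa L\,\mathrm{Reg}_n .$$

*(b) Use a temperature $T>1$, with no bound on the head. Let $K_n$ be the mean of $\sum_t\mathrm{KL}(\pi_t\|\mu_t)$ over successful responses, pooled over the first $n$ steps. Then*
$$\bar J_n\le e^{-K_n}+(1-1/T)\,L\,\mathrm{Reg}_n .$$

Part (a) says that the initial competence of the network is irrelevant in the long run. In part (b), the ceiling $e^{-K_n}$ contains no unknown constant. An example in Appendix A.6 attains its exponent.

### 3.5 What does not remove the collapse

**Proposition 2 (Corrections).**

*(a) Standard-deviation normalization. Inequality (4) holds with $G^{3/2}$ in place of $G$.*

*(b) Token-level importance ratios. Let $T=1$ and weight each token's score by the exact ratio $\pi/\mu$. Theorem 2 holds with $\kappa pk/V$ in place of $\kappa$.*

*(c) Fixed shifts. Use constant aggregation and add $\Delta\ge0$ to every advantage. Put $\Delta'=\Delta G/(G-1)$, and suppose that $m_0=1$ and $q\le(q_0-\Delta')/2$. Then (4) holds with $\kappa(q_0-\Delta')/4$ as the coefficient of $\bar D_n$ and with $(\log V)/L$ added on the right.*

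*(d) Arbitrary baselines. For top-$p$ sampling with $1/2<p<1$, there is a task and a policy with logits affine in one parameter with the following property. While accuracy is strictly between zero and one, every nonzero SGD update lowers it, for any baseline in $[0,1]$ and any nonnegative response weights. With a learner renormalized over the sampled support, every such update raises it.*

Wang et al. found that a shift of $0.13$ kept entropy bounded for 100 steps, and left open whether a fixed level is enough. Part (c) shows that in general it is not. With that shift and $G=8$, accuracy can be driven from nearly one to nearly $0.15$ in every architecture.

Part (d) covers their length-weighted and gap-weighted baselines, as well as sequence-level ratios. Unlike the other parts, it concerns one constructed policy.

## 4 Scope and Use in Practice

The constant $\kappa$ from Lemma 2 is exponentially small in $R$. The lengths and times in Corollary 1 are therefore far beyond those of real runs, and the results do not predict a 50-step collapse. Some exponential dependence is unavoidable, since even the two-level model of Wang et al. takes exponentially long to leave a confident policy.

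A measured gap can replace $\kappa$. Suppose that every sampled valid attempt has mean logit gap at least $\theta$ per token, and that $\theta m_j\ge2\ell_{j-1}\log V$. Then, without (3) and without a bound on the head,
$$\frac{\theta m_1}{4L}(\bar J_n-q_0)\le\frac{G\sigma}{2}\sqrt{\frac ML}+\mathrm{Reg}_n. \tag{5}$$

Two other limits matter. Theorem 2 concerns search tasks whose budgets are set by the environment, and does not say that group-based RLVR collapses on every task. Lemma 1 gives small regret for Adam only when $\beta_2$ is very close to one, which excludes the usual defaults.

The quantity to monitor is $\sum_i\omega_iA_i\sum_t(\log\pi(y_{i,t})+H_{i,t})$. It uses only log-probabilities and entropies, and by (2) it is negative exactly when the head gradient points inward. The results also favor correcting the learner over tuning the advantages, because a learner that matches the sampler has $\gamma\equiv0$.

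## 5 Related Work

**Entropy dynamics in RLVR.** Wang et al. (2026) is the closest work. We take from it the ordering of samplers by likelihood ratio, the role of the net advantage, and the observation that token-level ratios only rescale truncation drift. Cui et al. (2025) give the first-order on-policy law. Li et al. (2026) link entropy eruptions to gradient interference. Decugis et al. (2026) relate the net advantage to the drift of unsampled unembedding rows under Adam.

**Baselines and mismatch.** Marek and Ryabinin (2026) observe that group centering leaves drift at individual prefixes, and remove it by centering the score. They also find $0/1$ rewards least stable under mismatch. This agrees with Theorem 3, although their noise is a fixed weight perturbation. Arnal et al. (2025) find the tabular limit for a fixed behavior policy, and Cao et al. (2026) give necessary conditions for an optimal policy to be stationary off-policy. Here the sampler follows the learner, and the conclusion holds for all networks on the same task.

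**Techniques.** Identity (2) is a form of Euler's identity, which is standard in the study of weight norms in homogeneous networks (Du et al., 2018; Lyu & Li, 2020). Lemma 1 follows the regret arguments of Zinkevich (2003), Reddi et al. (2018), and Alacaoglu et al. (2020). Theorem 3 is analogous to the error threshold of Eigen (1971), beyond which selection cannot maintain a long sequence against copying errors.

## 6 Conclusion

Sampler mismatch can determine the outcome of RLVR regardless of the architecture. A constant push away from a sharp sampler maximizes average entropy. On search tasks the group-mean baseline supplies such a push until accuracy reaches the guessing level. Under flat samplers, training on successes has an accuracy ceiling on every task. The speed of collapse in deep networks, and the case of Adam with default parameters, remain open.

## Impact Statement

This theoretical work describes a failure mode of reinforcement learning for language models. Its intended use is to make training more reliable.

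## A Proofs and Examples

A random variable $Y$ with range $\Lambda$ has variance at most $\Lambda^2/4$. By Hoeffding's lemma it also satisfies $\log\mathbb Ee^Y\le\mathbb EY+\Lambda^2/8$. The variance bound gives
$$\log V-H=\int_0^1\beta\,\mathrm{Var}_{\mathrm{softmax}(\beta z)}(z)\,d\beta\le\Lambda^2/8. \tag{6}$$

### A.1 Proof of Lemma 1

For SGD, sum the inequality $\|w_{\tau+1}\|^2\le\|w_\tau\|^2+2\eta\langle w_\tau,g_\tau\rangle+\eta^2$.

For Adam, let $a_\tau$ and $v_\tau$ be the two moment estimates, started at zero, and put $P_\tau=\sqrt{v_\tau}+\epsilon_0$. Then $\|a_\tau\|\le1$ and $v_\tau\le1$ coordinatewise. Clipping does not increase absolute values, so in each coordinate
$$-a_\tau w_\tau\le\frac{P_\tau}{2\eta}(w_\tau^2-w_{\tau+1}^2)+\frac{\eta a_\tau^2}{2\epsilon_0}.$$
Since $v_\tau\ge\beta_2v_{\tau-1}$, each decrease of $P_\tau$ is at most $1-\beta_2$. Hence $P_1$ plus all increases up to step $n$ is at most $1+\epsilon_0+n(1-\beta_2)$. Summation by parts, with $w_\tau^2\le R^2/d$ in each coordinate, gives
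$$-\sum_{\tau\le n}\langle a_\tau,w_\tau\rangle\le\frac{R^2}{2\eta}\big(1+\epsilon_0+n(1-\beta_2)\big)+\frac{n\eta}{2\epsilon_0}.$$
Finally, $g_\tau=a_\tau+\frac{\beta_1}{1-\beta_1}(a_\tau-a_{\tau-1})$. As $\|w_{\tau+1}-w_\tau\|\le\eta/\epsilon_0$, a second summation by parts gives $-\sum_{\tau\le n}\langle a_\tau-a_{\tau-1},w_\tau\rangle\le R+n\eta/\epsilon_0$. Combining the two bounds proves the claim. ∎

### A.2 Proof of Lemma 2

Assume $\Lambda>0$, since otherwise $\gamma=0$. With $\rho=\mu/\pi$,
$$\gamma=\mathrm{Cov}_\pi(z,\rho)=\sum_{\{u,v\}}\pi_u\pi_v(z_u-z_v)(\rho_u-\rho_v).$$
If $\rho$ is monotone in $z$, all terms have the same sign. Keeping one pair with $z_u$ maximal and $z_v$ minimal gives
$$|\gamma|\ge V^{-2}e^{-R}\,\Lambda\,|\rho_u-\rho_v|.$$
It remains to check monotonicity and to bound $|\rho_u-\rho_v|$ below by a multiple of $\Lambda$. We use $1-e^{-\lambda\Lambda}\ge\Lambda(1-e^{-\lambda R})/R$ for $\lambda>0$.

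*The $(T,k,p)$ sampler.* Here $\rho\propto\pi^{1/T-1}\mathbf 1_S$ for a set $S$ of most probable tokens, so $\rho$ is nondecreasing in $z$. Choose $u\in S$, so that $\rho_u\ge1$. If $T<1$, then $\rho_u-\rho_v\ge1-e^{-(1/T-1)\Lambda}$. If $T=1$, our assumption on $k$ or $p$ ensures that some least probable token $v$ is discarded. Then $\rho_u-\rho_v\ge1\ge\Lambda/R$.

*Temperature above one.* Now $\rho$ is decreasing and $\rho_v\ge1$, so $\rho_v-\rho_u\ge1-e^{-(1-1/T)\Lambda}$.

*Noise.* Let $\zeta$ be the noise and $Q=\sum_x\pi_xe^{\zeta_x}$, so that $\rho_x=\mathbb E[e^{\zeta_x}/Q]$. For any two tokens $u,v$, let $Q'$ be $Q$ with $\zeta_u$ and $\zeta_v$ exchanged. Symmetrizing over this exchange gives
$$\rho_v-\rho_u=\frac{\pi_u-\pi_v}{2}\,\mathbb E\frac{(e^{\zeta_u}-e^{\zeta_v})^2}{QQ'}.$$
Since $Q,Q'\le e^{\max_x\zeta_x}$, the expectation is at least a positive constant independent of $z$. Thus $\rho$ is decreasing. For the extreme pair, $\pi_u-\pi_v\ge(1-e^{-\Lambda})/V$, which completes the proof. ∎

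We will also need that both flat samplers preserve the order of tokens. For noise, $\pi_u\ge\pi_v$ implies $\pi_ue^{\zeta_u}/Q\ge\pi_ve^{\zeta_u}/Q'$, and taking expectations gives $\mu_u\ge\mu_v$. So $1\le\mu_u/\mu_v\le\pi_u/\pi_v$, and $\log\mu$ has range at most $\Lambda$.

### A.3 Proofs of Theorem 1 and Proposition 1

**Theorem 1.** By Lemma 2, the gap has one sign for all logits. Write $\mathbb E_\tau$ for expectation given the past. Equation (2) gives
$$\mathbb E_\tau\|w_{\tau+1}\|^2\le\|w_\tau\|^2-2\eta_\tau\nu\,\mathbb E_\tau|\Gamma|/L+\eta_\tau^2.$$
The Robbins–Siegmund theorem concerns nonnegative adapted sequences with $\mathbb E_\tau Y_{\tau+1}\le Y_\tau-U_\tau+e_\tau$ and $\sum e_\tau<\infty$. It states that $Y_\tau$ converges and $\sum U_\tau<\infty$ almost surely. So the head is bounded and $\sum\eta_\tau\mathbb E_\tau|\Gamma|<\infty$.

On the event $\sup_\tau\|w_\tau\|\le R$, Lemma 2 and (6) give $\mathbb E_\tau|\Gamma|/L\ge8\kappa D_\tau$. Take the union over integer $R$. ∎

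**Proposition 1.** The ratio $\rho$ is nondecreasing in $\pi$, while $(\log\pi)^2$ is decreasing. Hence
$$\mathrm{Var}_\mu(z)\le\mathbb E_\mu(\log\pi)^2\le\mathbb E_\pi(\log\pi)^2\le\sigma^2.$$
The last step integrates the tail bound $\Pr_\pi(-\log\pi>x)\le\min(1,Ve^{-x})$.

Orthogonality of martingale differences now gives $\mathbb E|X_i-\Gamma_i|\le\sigma\sqrt L$. Because $|\omega_iA_i|\le1/(GL)$, replacing $X_i$ by $\Gamma_i$ in (2) changes its expectation by at most $\sigma/\sqrt L$. The first claim follows from (1). The second follows from $\mathbb E_\tau\sum_i\omega_i\Gamma_i\ge8\kappa D_\tau$. ∎

### A.4 Proof of Theorem 2

Condition on the past and the prompt, and suppose that $\|w\|\le R$. Write $J$ and $D$ for the resulting accuracy and deficit. The *outcome* $o$ of a response is $0$ if its guess is accepted, $j$ if attempt $j$ is accepted, and $\infty$ otherwise.

**Step 1: effective advantages.** The product $\omega_1A_1$ depends only on the outcomes in the group. By independence, the expectation of $G\omega_1A_1$ given response 1 is a function $\alpha(o)$ of its outcome. So (2) gives $\mathbb E\langle w,g\rangle=\mathbb E[\alpha(o)X]$.

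Put $b=-\alpha(\infty)$. If response 1 fails, it has length $L$, so $1/(GL)\le\omega_1\le1/L$. The conditional mean of $\bar r$ is then $(G-1)J/G\ge q_0/2$. Therefore
$$\frac{q_0}{2L}\le b\le\frac GL. \tag{7}$$

For finite $j$, $\alpha(j)$ is nonnegative and nonincreasing, since a longer response can only lower the weight. The weighted advantages sum to zero in every group, so exchangeability gives $\mathbb E\alpha(o)=0$. It follows that
$$q_0\,\alpha(0)\le(1-J)\,b\le(1-q_0)\,b.$$
Setting $u_j=1+\alpha(j)/b$, we obtain
$$\alpha(o)=b\Big(-1+\sum_{j=0}^Mu_j\mathbf 1\{o=j\}\Big),\qquad1\le u_j\le1/q_0. \tag{8}$$

**Step 2: splitting by attempts.** For the rest of this proof, $X_j$ and $\Gamma_j$ denote sums over attempt $j$ of a single response. They are zero if the attempt is not reached, and $j=0$ denotes the guess. We have $\Gamma_j\ge0$ and $\mathbb EX_j=\mathbb E\Gamma_j$. Let $U_j$ be the event that attempt $j$ is reached and valid.

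Acceptance of the guess is independent of its content, so $\mathbb E[\mathbf 1\{o=0\}X]=q_0\mathbb E\Gamma_0$. For $j\ge1$, the bound $\xi\le\log V$ on the earlier tokens gives
$$\begin{aligned}\mathbb E[\mathbf 1\{o=j\}X]&\le q\,\mathbb E\big[\mathbf 1_{U_j}(X_j+\ell_{j-1}\log V)\big]\\&\le q\big(\mathbb E\Gamma_j+\mathbb E|X_j-\Gamma_j|+\Pr(U_j)\,\ell_{j-1}\log V\big).\end{aligned}$$
Substitute these into (8), using $u_0q_0\le1$ and $u_jq\le1/2$. This gives
$$-\mathbb E\langle w,g\rangle\ge\frac b2\sum_{j=1}^M\Big(\mathbb E\Gamma_j-\mathbb E|X_j-\Gamma_j|-\Pr(U_j)\,\ell_{j-1}\log V\Big). \tag{9}$$

**Step 3: valid attempts need a gap.** Let $Z_j$ be the expectation of $\sum_t\Lambda_t^2$ over attempt $j$. Sharpness and the variance bound give
$$\mathbb E\Gamma_j\ge\kappa Z_j,\qquad\mathbb E|X_j-\Gamma_j|\le\frac{\sqrt{Z_j}}2\le\frac{\kappa Z_j}2+\frac1{8\kappa}. \tag{10}$$

After temperature and top-$k$, each token has probability at most $e^{\Lambda/T}/k$. Top-$p$ multiplies this by at most $1/p$. Given the preceding text, any particular attempt with $\sum_t\Lambda_t\le Thm_j/2$ therefore has probability at most $e^{hm_j/2}(pk)^{-m_j}$. By (3), the valid attempts of this kind have total probability at most $e^{-hm_j/2}$.

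Every other attempt has $\sum_t\Lambda_t^2\ge T^2h^2m_j/4$, by Cauchy–Schwarz. Since $m_je^{-hm_j/2}\le1/h$, we obtain
$$\kappa Z_j\ge8c\,m_j\big(\Pr(U_j)-e^{-hm_j/2}\big)\ge8c\,m_j\Pr(U_j)-\tfrac14. \tag{11}$$

**Step 4: summing.** By (3) and (10), the $j$th summand in (9) is at least
$$\frac{\kappa Z_j}2-\frac1{8\kappa}-c\,m_j\Pr(U_j).$$
Write $\kappa Z_j/2=\kappa Z_j/8+3\kappa Z_j/8$ and apply (11) to the second part. The summand is then at least
$$\frac{\kappa Z_j}8+2c\,m_j\Pr(U_j)-\frac1{4\kappa}.$$
We have $\sum_j\Pr(U_j)=(J-q_0)/q$, and $\sum_jZ_j\ge8LD$ by (6). Together with (7) and $q\le q_0/2$, this yields
$$-\mathbb E\langle w,g\rangle\ge\frac{c\,m_1}L(J-q_0)+\frac{\kappa q_0}4D-\frac{GM}{8\kappa L}. \tag{12}$$
Averaging over prompts, histories, and steps, and applying (1), proves (a).

**Step 5: unconstrained SGD.** Let $\tau_*$ be the first step at which $\|w_\tau\|>R$ or $J_\tau\le q_0+\varepsilon$. Before $\tau_*$, (12) gives
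$$\mathbb E_\tau\|w_{\tau+1}\|^2\le\|w_\tau\|^2-2\eta a+\eta^2\le\|w_\tau\|^2-\eta a.$$
Stopping at $\min(\tau_*,n+1)$ yields
$$R^2\Pr(\tau_*\le n,\ \|w_{\tau_*}\|>R)+\eta an\Pr(\tau_*>n)\le\|w_1\|^2.$$
The event in (b) is contained in the union of these two events. ∎

**Proof of (5).** Steps 1 and 2 use only $\gamma\ge0$. Under the hypotheses of (5), $\mathbb E\Gamma_j\ge\theta m_j\Pr(U_j)$. As in A.3, $\mathbb E|X_j-\Gamma_j|\le\sigma\sqrt{m_j}$. The $j$th summand in (9) is thus at least $\theta m_j\Pr(U_j)/2-\sigma\sqrt{m_j}$. Sum using (7) and $\sum_j\sqrt{m_j}\le\sqrt{ML}$. ∎

**Deterministic verifiers.** When $p=1$ and $k\ge2$, no token has probability above $(1+e^{-R/T})^{-1}$. The probability that two of the $nG$ responses share a guess is therefore at most $(nG)^2(1+e^{-R/T})^{-m_0}$. Until that happens, every coin is read at a new transcript. The run can thus be coupled to a run with fresh coins, and their expected mean rewards differ by at most this probability. ∎

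### A.5 Proof of Corollary 1

Put $h=\min(1,\frac12\log(pk))$. Choose $\delta\in(0,\frac12)$ with $H_2(\delta)+\delta\log V\le\log(pk)-h$, where $H_2$ is binary entropy. Call an attempt valid if at most a fraction $\delta$ of its tokens differ from a fixed reference text. The volume bound for Hamming balls gives the first condition in (3).

Let $w_0=\log(2V/\delta)$ and $R\ge w_0+1$. Set $q_0=\varepsilon/2$ and $q=\varepsilon/4$, and choose $M$ with $(1-q)^M\le\varepsilon/2$. Let $m_j=mB^j$ for an integer $B\ge2\log V/c$. Then $\ell_{j-1}\le2m_{j-1}$, which gives the second condition in (3).

For (1), give logit $w$ to the reference token and logit zero to the others. For $w\ge w_0$, both $\pi$ and $\mu$ choose the reference token with probability at least $1-\delta/2$. By Hoeffding's inequality, each attempt is valid with probability at least $1-e^{-\delta^2m/2}$. The accuracy is therefore at least $1-\varepsilon$ for large $m$. Start the network at $w_0+1$.

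For (2), apply (4). The ratio $L/m_1\le2B^{M-1}$ is bounded independently of $m$, while $L\to\infty$.

For (3), use (8) and the score-function identity. With $u_{M+1}=0$, exact sampling gives
$$\mathbb Eg=b\sum_{j=0}^M(u_j-u_{j+1})\,\partial_w\Pr(o\le j)\ge0,$$
because each $\Pr(o\le j)$, including the accuracy, is nondecreasing in $w$. Moreover, $g\ne0$ only if some response fails, in which case $\omega_i\le1/L$. Each response's score is a martingale with second moment at most $L$, so $\mathbb E|g|\le G/\sqrt L$. The probability that $w$ falls below $w_0$ within $n$ steps is at most $n\eta G/\sqrt L$, which tends to zero. ∎

### A.6 Proof of Theorem 3

Choose a step uniformly from the first $n$ and consider one of its responses. Let $S$ be the event that it succeeds. Then $\Pr(S)=\bar J_n=:J$, which we may assume is positive. By (1) and (2),
$$-J\,\mathbb E[X\mid S]\le L\,\mathrm{Reg}_n. \tag{13}$$
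We use two elementary facts. If $\mathbb Ee^Y\le1$, Jensen's inequality gives $\mathbb E[Y\mid S]\le\log(1/J)$. Also, $J\log(J/J_*)\ge J-J_*$ for every $J_*>0$.

**Part (a).** For a sampled token $y$, put $Y_t=2\kappa\xi+\kappa^2\log(V\mu_y)$. By A.2, $\log\mu$ has range at most $\Lambda$, so $Y_t$ has range at most $3\kappa\Lambda$. Flatness, and (6) applied to $\mu$, bound its conditional mean by $(-2+\frac18)\kappa^2\Lambda^2$. Hoeffding's lemma gives
$$\log\mathbb E_\mu e^{Y_t}\le\big(-2+\tfrac18+\tfrac98\big)\kappa^2\Lambda^2\le0.$$
Iterating over tokens gives $\mathbb E\exp(2\kappa X+\kappa^2\log Q)\le1$. Here $Q=\prod_tV\mu_{y_t}$ is the likelihood ratio of the rollout against uniformly random tokens.

Since $\mathbb E[\mathbf 1_S/Q]=J_{\rm unif}$, Jensen's inequality gives $\mathbb E[\log Q\mid S]\ge\log(J/J_{\rm unif})$. With $J_*=J_{\rm unif}^{\kappa^2/(1+\kappa^2)}$, the first fact now yields
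$$2\kappa\,\mathbb E[X\mid S]\le-(1+\kappa^2)\log(J/J_*).$$
By (13) and the second fact, $J-J_*\le2\kappa L\,\mathrm{Reg}_n$. Finally, $J_*\le J_{\rm unif}^{\kappa^2/2}$.

**Part (b).** Put $\lambda=1-1/T$. Since $\mu\propto\pi^{1-\lambda}$,
$$\log(\pi_y/\mu_y)=\lambda\xi+\mathrm{KL}(\pi\|\mu).$$
The product of these ratios along a response has mean one. Hence $\lambda\mathbb E[X\mid S]+K_n\le\log(1/J)$. By (13), $J\log(J/e^{-K_n})\le\lambda L\,\mathrm{Reg}_n$, and the second fact completes the proof. ∎

**Example: the exponent in (b) is attained.** Let a response consist of $L$ independent bits with logit difference $w$. It succeeds if the fraction $f$ of ones is at least a fixed $a\in(\frac12,1)$. The expected update is $J\,(\mathbb E[f\mid S]-\pi_1)$.

As $L\to\infty$, $\mathbb E[f\mid S]\to\max(a,\mu_1)$. Also $\mu_1<\pi_1$ for $w>0$. So the expected update changes sign at a point where $\pi_1\to a$, and a head held there has $\mathrm{Reg}_n=0$. At that point the binomial large-deviation formula gives
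$$J=\exp\big(-L\,\mathrm{KL}(\pi\|\mu)+o(L)\big)=e^{-(1+o(1))K_n}.$$

### A.7 Proof of Proposition 2

**(a)** Normalized advantages, taken to be zero in groups with equal rewards, still depend only on the rewards and still sum to zero. So (8) holds. Their absolute values are no smaller than before and are at most $\sqrt G$. Thus (7) holds with upper bound $G^{3/2}/L$, and the rest of the proof of (4) is unchanged.

**(b)** The ratio equals the kept mass. This lies in $[pk/V,1]$ and is known before the token is drawn. After multiplication by it, $\xi$ is still at most $\log V$. Its conditional variance is at most $\Lambda^2/4$, and its conditional mean is at least $(\kappa pk/V)\Lambda^2$. These are the only properties of $\xi$ used in A.4.

**(c)** Here $\alpha(o)=\frac{G-1}{GL}(r-J+\Delta')$. This has the form (8), with
$$b=\frac{G-1}{GL}(J-\Delta')\in\Big[\frac{q_0-\Delta'}{2L},\frac1L\Big],\qquad u_j=\frac1{J-\Delta'}.$$
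We still have $u_jq\le1/2$ and $b/q\ge1/L$. The guess now contributes $b(1-u_0q_0)\mathbb E\Gamma_0\ge-(\log V)/L$ to the right side of (9). Steps 3 and 4 then give the claim.

**(d)** Take two tokens. Let $\psi$ be the logistic function and $a=\log\frac p{1-p}$. The first token decides the reward, with logit difference $w$ in favor of the correct choice. It is followed by $m\ge2/\psi(-3a)$ tokens that do not affect the reward. Their logit difference is $2a-w$ after a correct choice and $2a+w$ after a wrong one.

Accuracy is strictly between zero and one exactly when $|w|<a$, and it then equals $\psi(w)$. In that range top-$p$ keeps only the likelier token at each later position. The derivative of a response's log-probability is
$$\psi(-w)-m\,\psi(w-2a)\le-1\quad\text{on a success},$$
$$-\psi(w)+m\,\psi(-w-2a)\ge1\quad\text{on a failure}.$$
A baseline in $[0,1]$ gives successes nonnegative advantages and failures nonpositive ones. Every nonzero update therefore lowers $w$. Under renormalization the later tokens have zero score, so the terms containing $m$ vanish and every nonzero update raises $w$. ∎
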